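# Seeding without Network Information: Tight Worst-Case Bounds for Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much is lost by choosing $k$ seeds at random rather than optimally, under the independent cascade model on an undirected network with $n$ nodes and cascade probabilities at most $p$. Earlier comparisons assume that the network is drawn from a random graph model. We show that on every such network the expected loss is at most $6k^{1/3}n^{2/3}+pn^2/k$, even against a seeder who knows the outcome of every transmission. For $pn$ and $n/k$ above an absolute constant, we determine the worst-case loss up to constant factors, both against this seeder and against the ordinary optimum. In that range the loss is $o(n)$ exactly when $pn\ll k\ll n$. The proof gives a general fact about percolation: for $p\le1/2$, the expected fraction of nodes in components of size between $s_1$ and $s_2$ is $O(s_1^{-1/2}+ps_2)$ on every graph. Finally, we treat networks with bounded expected degrees, where $p$ need not be small. For $k=o(n)$, random seeding loses $o(n)$ if the contagion is uniformly subcritical inside all groups of up to $s$ nodes, for some $s\gg n/k$.

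## 1. Introduction

An organization that wants to spread a product or a health practice must decide whether to survey the social network before choosing whom to approach. If it does, it can try to solve the influence maximization problem of Kempe et al. (2003). If it does not, it can seed at random.

Eckles et al. (2022) quantify the cost of the survey. With cascade probability $p$, they obtain expected spread $(1-1/e)\mathsf{OPT}-\epsilon n$ on every graph using $\tilde O_\epsilon(pn^2+\sqrt{kp}\,n^{1.5}+kn)$ edge queries. They also prove an $\Omega(pn^2)$ lower bound, using an example with a single seed. The benefit of the survey they measure by simulation, on one network.

We ask the worst-case question about the benefit. *Given only $n$, $k$ and $p$, by how many adopters can network information improve on random seeding?*

At first sight a small $p$ should not limit the answer. A graph can make up for weak edges with high degrees, and it can hide its best seeds among many ordinary nodes. On directed graphs this reasoning is correct (Appendix B.1). On undirected graphs it fails. Once $k$ is much larger than $pn$, and while it is still much smaller than $n$, targeting cannot reach a constant fraction of the population beyond what random seeding reaches.

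Section 2 sets up the problem. Section 3 determines the worst-case value of network information. Section 4 replaces the bound on $p$ by a condition on small groups, and Section 5 concludes. Proofs are in Appendix A and extensions are in Appendix B.

### 1.1. Main contributions

Let $\mathsf{RAND}_r$ be the expected spread of $r$ uniformly random seeds, and $\mathsf{OPT}_k$ that of the best $k$ seeds. Let $\mathsf{OMN}_k\ge\mathsf{OPT}_k$ be the expected spread of an omniscient seeder, who chooses $k$ seeds after seeing which edges transmit. Our first result makes no structural assumption (Theorem 2).

> **Guarantee for random seeding.** On every undirected network with cascade probabilities at most $p$,
> $$\mathsf{OMN}_k-\mathsf{RAND}_r\le 6k^{1/3}n^{2/3}+pn^2/r .$$

In particular, if $2pn/\epsilon\le k\le(\epsilon/12)^3n$, then $k$ random seeds achieve $\mathsf{OPT}_k-\epsilon n$. In this range, the guarantee of Eckles et al. (2022) is met with no queries and without the factor $1-1/e$.

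Our second result identifies the worst case (Theorem 3).

> **Worst-case value of network information.** Suppose $pn$ and $n/k$ exceed an absolute constant. Over undirected graphs with cascade probability $p$, the maximum of $\mathsf{OPT}_k-\mathsf{RAND}_k$ is
> $$\Theta\Big(\min\Big\{n,\ \frac{pn^2}{k}+\min\{n\sqrt{kp},\ k^{1/3}n^{2/3}\}\Big\}\Big).$$
> The maximum of $\mathsf{OMN}_k-\mathsf{RAND}_k$ is $\Theta(\min\{n,\ pn^2/k+k^{1/3}n^{2/3}\})$.

The worst-case value therefore falls and then rises with the budget. The upper bounds come from a limit on how many nodes can lie in components of intermediate size (Theorem 1 and Corollary 1).

Our third result allows $p$ to be constant (Theorem 4).

> **Networks with subcritical groups.** Fix $d$ and $\delta>0$. Suppose an undirected network has expected live degrees at most $d$, and every group of at most $s$ nodes has reproduction number (spectral radius) at most $1-\delta$. If $k=o(n)$ and $rs/n\to\infty$, then $\mathsf{OMN}_k-\mathsf{RAND}_r\le o(n)$. The conclusion fails if $1-\delta$ is replaced by any constant above $1$.

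### 1.2. Related work

The closest work is by Akbarpour et al. (2025), from whom we take the omniscient benchmark. For several random graph models, they show that either a few extra random seeds match optimal seeding, or optimal seeding itself spreads little. Their conclusions are finer than ours within those models. Our bounds hold for arbitrary undirected networks, including critical and clustered ones, and need no extra seeds. When $p=O(1/n)$, for example, any diverging number of random seeds comes within $o(n)$ of any $o(n)$ omniscient seeds.

Lemonnier et al. (2018) bound the spread itself through the spectral radius of the whole network. The rate $k^{1/3}n^{2/3}$ appears in their critical regime. We bound the advantage over random seeding, which can be small when the spread is linear. Christoph et al. (2026) locate the percolation threshold of a general graph through its spectral radius. The absence of intermediate components has been proved under expansion assumptions (Alon et al. 2004, Alimohammadi et al. 2021, Diskin and Krivelevich 2024). Corollary 1 makes no such assumption, but it controls only the number of nodes in these components.

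Fast algorithms for influence maximization (Borgs et al. 2014, Seddighin 2026, Zhang 2026) assume access to the graph. De Azevedo and Hennebelle (2026) use percolation inequalities to bound the adaptivity gap of undirected networks by a factor $5\sqrt k$. Since $\mathsf{OMN}_k$ dominates every adaptive policy, our bounds also apply, additively, to the gain from adaptivity.

Our tools come from percolation theory. Random marks are the ghost field of Aizenman and Barsky (1987). Lemma 2 is a finite, non-transitive form of the two-ghost inequality of Hutchcroft (2020), which goes back to Aizenman et al. (1987). We prove it with the decision-tree argument of O'Donnell and Servedio (2007). Combining a two-ghost inequality with the Harris inequality follows Hutchcroft (2020, 2021), who works with transitive graphs at and below criticality. To handle arbitrary networks, we apply this combination to the part of the network that random seeds have missed, and then solve the resulting differential inequality (Lemma 4).

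## 2. Problem setup and preliminary results

**Definition 1 (Networks).** A *network* $\mathcal G$ on a set $\mathcal V$ of $n$ nodes is a symmetric matrix $P=(p_{uv})$ with entries in $[0,1]$ and zero diagonal. It is a *$p$-network* if all entries are at most $p$, where $0<p\le1$. A *graph with cascade probability $p$* is the case $p_{uv}\in\{0,p\}$.

Each unordered pair $uv$ is *live* with probability $p_{uv}$, independently. A *component* is a connected component of the live graph, and $C_v$ is the component of $v$. Sums over $K$ run over components. In the independent cascade model, a seed set $\mathcal S$ activates the components that meet it. We write $\Gamma(\mathcal S)$ for the expected number of activated nodes.

**Definition 2 (Benchmarks).** For $1\le k\le n$, $\mathsf{OPT}_k$ is the maximum of $\Gamma(\mathcal S)$ over sets of size $k$, and $\mathsf{RAND}_k$ is its average over these sets. $\mathsf{OMN}_k$ is the expected total size of the $k$ largest components (all of them, if there are fewer).

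A seeder who knows nothing about the network cannot guarantee more than $\mathsf{RAND}_k$, because the nodes may be labeled at random. So $\mathsf{OPT}_k-\mathsf{RAND}_k$ is the value of network information.

For $h>0$, let $g_h(y)=1-e^{-hy}$. *Mark* each node independently with probability $g_h(1)$, and call a component marked if it contains a marked node. Let $\phi_v$ be the probability that $C_v$ is marked, and set
$$M(h)=\sum_v\phi_v=\mathbb E\sum_K|K|\,g_h(|K|),\qquad Y(h)=\mathbb E\sum_K|K|^2g_h(|K|).$$
Let $\mathcal Q(u,v)$ be the event that $C_u$ and $C_v$ are distinct and both marked, and let $Q(u,v)$ be its probability. A subscript, as in $M_{\mathcal H}$, indicates another network.

We use three classical results.

- Increasing events of independent variables are nonnegatively correlated (Harris 1960).
- The probability that increasing events occur on disjoint sets of edges is at most the product of their probabilities (the BK inequality; van den Berg and Kesten 1985).
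- For fixed $\lambda>1$, with probability tending to one, $G(m,\lambda/m)$ has one component of size $(\theta+o(1))m$ and all others of size $O(\log m)$. Here $\theta>0$ solves $\theta=1-e^{-\lambda\theta}$ (Erdős and Rényi 1960).

All three benchmarks can be compared with $M$.

**Lemma 1 (Comparing the benchmarks).** On every network, $\mathsf{RAND}_r\ge M(r/n)$, and $\mathsf{OMN}_k\le M(h)+k/(eh)$ for all $h>0$. On a $p$-network with $p\le1/2$, we also have $\mathsf{OPT}_k\le k+M(1.4kp)$.

Targeted seeds are thus worth little more than a larger number of random seeds. It remains to bound what additional random seeds can achieve.

## 3. The worst-case value of network information

### 3.1. Bounding the gain from additional random seeds

When $h$ is small, marked components are typically large, and distinct ones rarely touch.

**Lemma 2 (Bounding contacts between marked components).** If all $p_{uv}\le1-\delta$, where $\delta>0$, and $0<h\le1$, then
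$$\sum_{u,v}p_{uv}Q(u,v)\le4\sqrt{2h/\delta}\;M(h),$$
where the sum is over ordered pairs.

On the other hand, if many nodes lie in marked components, then many adjacent pairs do. By Lemma 2, most of these pairs must share a component. Since edges are weak, a component can contain so many such pairs only if it is very large.

**Lemma 3 (Bounding the marked mass).** Every $p$-network with $p\le1/2$ and at most $n$ nodes satisfies, for all $h>0$,
$$M(h)^2/n\le9\sqrt h\,M(h)+p\,Y(h).$$

Lemma 3 says little when there is a giant component. We therefore first remove everything that an independent batch of random seeds would activate. The edges among the remaining nodes are still unexplored, so Lemma 3 applies to them. After this removal, $Y$ becomes a derivative with respect to the size of the batch.

**Lemma 4 (Removing the activated nodes).** Fix $a,\pi,h>0$. Suppose every induced subnetwork $\mathcal H$ of $\mathcal G$ satisfies
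$$M_{\mathcal H}(h)^2/n\le aM_{\mathcal H}(h)+\pi Y_{\mathcal H}(h).$$
Then $M(b+h)-M(b)\le an+\pi n/b$ for all $b>0$.

Lemmas 3 and 4 give our main estimate.

**Theorem 1.** On every $p$-network with $p\le1/2$, for all $b,h>0$,
$$M(b+h)-M(b)\le9n\sqrt h+pn/b .$$

**Corollary 1.** On every $p$-network with $p\le1/2$, for all $1\le s_1\le s_2$,
$$\frac1n\sum_v\mathbb P(s_1\le|C_v|\le s_2)\le\frac{39}{\sqrt{s_1}}+5ps_2 .$$

Both terms are familiar from Erdős–Rényi graphs. The first is the tail of the critical component size. The second is the density of a slightly supercritical giant component of size $s_2$ in a clique of about $1/p$ nodes.

### 3.2. Guarantees for random seeding

Combining Lemma 1 with Theorem 1 gives the following.

**Theorem 2.** On every $p$-network, for all $1\le k,r\le n$,
$$\mathsf{OMN}_k-\mathsf{RAND}_r\le6k^{1/3}n^{2/3}+pn^2/r. \tag{1}$$
If $pn\ge1$, then also
$$\mathsf{OPT}_k-\mathsf{RAND}_r\le12n\sqrt{kp}+pn^2/r. \tag{2}$$

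**Corollary 2.** If $2pn/\epsilon\le k\le(\epsilon/12)^3n$, then $k$ uniformly random seeds activate at least $\mathsf{OPT}_k-\epsilon n$ nodes in expectation on every $p$-network.

The $\Omega(pn^2)$ query lower bound of Eckles et al. (2022) therefore does not extend to these budgets. The seeder also needs only an upper bound on the cascade probabilities, not their values.

### 3.3. Matching lower bounds

Our hard example for $\mathsf{OPT}_k$ consists of disjoint cliques and $k$ hubs, each joined weakly to every clique node. Seeding the hubs acts like marking the clique nodes at a rate well above $k/n$. We tune the cliques so that the spread still responds linearly at this rate, and so that random seeds gain little from passing through hubs.

A single subcritical clique gives the term that increases with $k$. Cliques of about $\max\{1/p,n/k\}$ nodes give the term $\min\{n,pn^2/k\}$. The omniscient seeder needs no hubs.

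**Theorem 3.** There is an absolute constant $C_0$ such that the following holds for $C_0/n\le p\le1$ and $1\le k\le n/C_0$. Over $n$-node graphs with cascade probability $p$,
$$\max(\mathsf{OPT}_k-\mathsf{RAND}_k)=\Theta\Big(\min\Big\{n,\ \frac{pn^2}k+\min\{n\sqrt{kp},\,k^{1/3}n^{2/3}\}\Big\}\Big),$$
$$\max(\mathsf{OMN}_k-\mathsf{RAND}_k)=\Theta\Big(\min\Big\{n,\ \frac{pn^2}k+k^{1/3}n^{2/3}\Big\}\Big).$$
The implied constants are absolute.

In this range, each maximum is $o(n)$ if and only if $k/(pn)\to\infty$ and $k/n\to0$.

## 4. Networks with subcritical groups

For a group $U\subseteq\mathcal V$, let $\rho(U)$ be the spectral radius of $(p_{uv})_{u,v\in U}$. This is the reproduction number of the contagion confined to $U$. In a $p$-network, a group with $\rho(U)\ge1$ has at least $1/p$ members. This suggests that the size of the smallest self-sustaining group matters more than $p$ itself.

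The next theorem confirms this when expected degrees are bounded. Its proof extends Lemma 2 from adjacent nodes to the endpoints of walks of length $j$.

**Theorem 4.** Let $d\ge1$ and $0<\delta\le1$, and let $s\ge2$ be an integer. Suppose $\sum_vp_{uv}\le d$ for every $u$, and $\rho(U)\le1-\delta$ whenever $|U|\le s$. Put $B=3e^{d/\delta}$. Then for all $1\le k,r\le n$ and every integer $j\ge1$,
$$\frac{\mathsf{OMN}_k-\mathsf{RAND}_r}{n}\le(1-\delta)^j+B^j\Big(2(k/n)^{1/3}+\frac n{rs}\Big).$$
In particular, for fixed $d$ and $\delta$, the gap is at most $o(n)$ when $k/n\to0$ and $rs/n\to\infty$.

The network as a whole may be supercritical. For example, consider a $D$-regular graph with second-largest eigenvalue $\lambda_2\ge0$. It has $\rho(U)\le p(\lambda_2+D|U|/n)$, so the hypothesis can hold with $s$ linear in $n$ while $pD>1$.

The threshold $1$ cannot be raised. Fix $\lambda>1$, and take $k$ disjoint cliques of size $m$ with cascade probability $\lambda/m$, where $k,m\to\infty$. Expected degrees and all $\rho(U)$ are at most $\lambda$. One seed per clique activates $(\theta^2+o(1))n$ nodes. Random seeds miss each giant component with probability tending to $e^{-\theta}$, so they activate $(\theta(1-e^{-\theta})+o(1))n$ nodes. The difference is linear in $n$.

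## 5. Discussion and future directions

Theorem 2 caps what a network survey can be worth before any data are collected. If a survey costs more than the revenue from $6k^{1/3}n^{2/3}+pn^2/k$ adoptions, it cannot pay for itself on any $p$-network.

The guarantees are additive, and their constants are not optimized. They do not say that targeting is useless for small budgets. The simulations of Eckles et al. (2022), for instance, have $pn\approx415$ and $k\le10$, which is outside the range of Corollary 2.

We leave three questions open. The first is the sharp constant in front of $k^{1/3}n^{2/3}$. The second is whether Theorem 4 holds without the degree bound. The third is how Theorem 3 changes when the seeder is told the degrees, which can reveal the hubs in our examples.

## Appendix A. Proofs and other mathematical details

### A.1. Proof of Lemma 1: Comparing the benchmarks

A uniform set of $r$ nodes misses a given set $K$ with probability at most $(1-|K|/n)^r\le e^{-r|K|/n}$. Hence $\mathsf{RAND}_r\ge M(r/n)$.

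Since $ye^{-hy}\le1/(eh)$, every component satisfies $|K|\le|K|g_h(|K|)+1/(eh)$. Summing over the $k$ largest components gives the second claim.

For the third, fix $\mathcal S$ of size $k$. Nodes outside $\mathcal S$ have a live edge to $\mathcal S$ independently of each other and of the edges of $\mathcal G-\mathcal S$. For $p\le1/2$, each does so with probability at most $1-(1-p)^k\le1-e^{-1.4kp}$. The adopters outside $\mathcal S$ are the components of $\mathcal G-\mathcal S$ that contain such a node. Thus
$$\Gamma(\mathcal S)\le k+M_{\mathcal G-\mathcal S}(1.4kp)\le k+M(1.4kp).\qquad\square$$

### A.2. Proof of Lemma 2: Contacts between marked components

All probabilities below are polynomials in the $p_e$. Let $\mathcal D=\sum_ep_e\,\partial/\partial p_e$, where $e$ runs over unordered pairs.

*Step 1: $\mathcal DM(t)\le\sqrt{2/(\delta t)}\,M(t)$ for $0<t\le1$.*

Use marks of rate $t$, fix $v$, and explore $C_v$ as follows. Discover $v$ and inspect its mark. While no mark has been found, examine the first unexamined pair, in a fixed order, that joins a discovered node to an undiscovered one. If the pair is live, discover its other endpoint and inspect its mark. Stop when a mark is found or no such pair remains.

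Let $A$ be the event that a mark is found, so $\mathbb P(A)=\phi_v$. Let $L$ be the number of live pairs examined. There are $L+1$ inspections. Each finds a mark with conditional probability $g_t(1)$, and the number of marks found is $\mathbf 1_A$. Hence $\phi_v=g_t(1)\,\mathbb E(L+1)$. As $g_t(1)\ge t/2$, we get $\mathbb EL\le2\phi_v/t$.

Let $\omega_e$ indicate that $e$ is live, and put
$$Z=\sum_{e\text{ examined}}\frac{\omega_e-p_e}{1-p_e}.$$
The probability of a transcript of the exploration is a product, with one factor $p_e$ or $1-p_e$ for each examined pair and further factors for the marks. Applying $\mathcal D$ multiplies this probability by the value of $Z$ on the transcript. Therefore $\mathcal D\phi_v=\mathbb E[Z\mathbf 1_A]$.

The summands of $Z$ are martingale differences, so
$$\mathbb EZ^2=\mathbb E\sum_{e\text{ examined}}\frac{p_e}{1-p_e}\le\frac1\delta\,\mathbb E\sum_{e\text{ examined}}p_e=\frac{\mathbb EL}\delta\le\frac{2\phi_v}{\delta t}.$$
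Cauchy–Schwarz gives $\mathcal D\phi_v\le\sqrt{2/(\delta t)}\,\phi_v$. Now sum over $v$.

*Step 2: counting marked components.*

Let $F(h)=\mathbb E\sum_Kg_h(|K|)$ be the expected number of marked components. Then $F(0)=0$ and $F'(h)=|\mathcal V|-M(h)$. Since $M$ is increasing, Step 1 gives
$$-\mathcal DF(h)=\int_0^h\mathcal DM(t)\,dt\le2\sqrt{2h/\delta}\,M(h).$$
Making $uv$ live lowers the number of marked components by one if $u$ and $v$ were in distinct marked components. Otherwise it leaves that number unchanged. Since $\mathcal Q(u,v)$ forces $uv$ not to be live,
$$-\frac{\partial F}{\partial p_{uv}}=\mathbb P(\mathcal Q(u,v)\mid uv\text{ is not live})\ge Q(u,v).$$
Multiply by $p_{uv}$ and sum over ordered pairs. This gives $\sum_{u,v}p_{uv}Q(u,v)\le-2\mathcal DF(h)$, which proves the lemma. $\square$

### A.3. Proof of Lemma 3: The marked mass

If $h>1$, the claim follows from $M(h)\le n$. So let $h\le1$.

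If $C_u$ is marked, then either $u$ is marked, or there is a live edge $uv$ such that $v$ reaches a mark without using that edge. By independence and a union bound,
$$\phi_u\le h+\sum_vp_{uv}\phi_v. \tag{3}$$
The Harris inequality, applied to the edges and the marks together, gives
$$\phi_u\phi_v\le Q(u,v)+\mathbb P(C_u=C_v\text{ and }C_u\text{ is marked}). \tag{4}$$
Multiply (3) by $\phi_u$, sum over $u$, and apply (4). With $M=M(h)$, we obtain
$$\frac{M^2}n\le\sum_u\phi_u^2\le hM+\sum_{u,v}p_{uv}Q(u,v)+\mathbb E\sum_Kg_h(|K|)\sum_{u,v\in K}p_{uv}.$$
The first term is at most $\sqrt h\,M$. The second is at most $8\sqrt h\,M$, by Lemma 2 with $\delta=1/2$. The third is at most $pY(h)$. $\square$

### A.4. Proof of Lemma 4: Removing the activated nodes

Define
$$\Delta(b)=M(b+h)-M(b)=\mathbb E\sum_K|K|\,e^{-b|K|}g_h(|K|).$$
This is a smooth, nonincreasing function of $b$.

Color each node blue independently with probability $g_b(1)$. Let $W$ be the union of the components that have no blue node. The event $W=U$ says that $U$ has no blue node, that no live edge leaves $U$, and that every other node reaches a blue node by a live path outside $U$. This event does not involve the pairs inside $U$. Given $W$, those pairs are therefore independent, with their original probabilities.

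Let $\mathcal H$ be the subnetwork induced on $W$. A component $K$ lies in $W$ with probability $e^{-b|K|}$, so
$$\mathbb EM_{\mathcal H}(h)=\Delta(b),\qquad \mathbb EY_{\mathcal H}(h)=\mathbb E\sum_K|K|^2e^{-b|K|}g_h(|K|)=-\Delta'(b).$$
Averaging the hypothesis over $W$ and using Jensen's inequality gives
$$\Delta(b)^2/n\le a\Delta(b)-\pi\Delta'(b)\qquad\text{for all }b>0.$$

Put $y=\Delta-an$. If $y(b)\le0$, we are done. Otherwise $y>0$ on $(0,b]$, and on this interval $-\pi y'\ge\Delta y/n\ge y^2/n$. Thus $(1/y)'\ge1/(\pi n)$. Integrating gives $1/y(b)\ge b/(\pi n)$, as required. $\square$

### A.5. Proofs of Theorems 1 and 2 and their corollaries: Guarantees for random seeding

Induced subnetworks of a $p$-network are $p$-networks. Theorem 1 therefore follows from Lemmas 3 and 4 with $a=9\sqrt h$ and $\pi=p$.

For Corollary 1, take $h=1/s_1$ and $b=1/s_2$. Each node in a component of size between $s_1$ and $s_2$ contributes at least $e^{-1}(1-e^{-1})>1/4.31$ to the sum that defines $\Delta(b)$. Now apply Theorem 1.

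For Theorem 2, suppose first that $p>1/2$. Both gaps are then at most $n-r\le n^2/(4r)\le pn^2/r$.

Now let $p\le1/2$ and $b=r/n$. Lemma 1, the monotonicity of $M$, and Theorem 1 give
$$\mathsf{OMN}_k-\mathsf{RAND}_r\le\frac k{eh}+M(b+h)-M(b)\le\frac k{eh}+9n\sqrt h+\frac{pn^2}r. \tag{5}$$
Choosing $\sqrt h=\frac25(k/n)^{1/3}$ proves (1), since $25/(4e)+18/5<6$.

In the same way, $h=1.4kp$ gives
$$\mathsf{OPT}_k-\mathsf{RAND}_r\le k+11n\sqrt{kp}+pn^2/r.$$
When $pn\ge1$, we have $k\le\sqrt{kn}\le n\sqrt{kp}$, and (2) follows.

Under the hypothesis of Corollary 2, each term of (1) with $r=k$ is at most $\epsilon n/2$. $\square$

### A.6. Proof of Theorem 3: Lower-bounding the value of network information

The upper bounds follow from Theorem 2 and the trivial bound $n$.

For the lower bounds, it suffices to construct $p$-networks. To see this, take a $p$-network and form a random graph by keeping each pair with probability $p_{uv}/p$. With cascade probability $p$ on this graph, the live edges have the same overall law as in the network. The quantities $\mathsf{RAND}_k$, $\mathsf{OMN}_k$ and each $\Gamma(\mathcal S)$ are therefore preserved on average. So for either gap, some graph does at least as well as the network.

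**Lemma 5 (Tuning a clique).** There is an absolute constant $\gamma\in(0,1/4]$ with the following property. For every integer $m\ge2$ and real $x\in[1,\gamma m]$, some cascade probability $q\le2/m$ on the $m$-clique gives
$$\mathbb E|C_v|=x,\qquad\mathbb E|C_v|^2\le x\min\{x^2,\sqrt{3mx}\}.$$
Moreover, $X=\sum_K|K|^2$ satisfies $\mathbb EX=mx$ and $\mathbb EX^2\le3(mx)^2$.

*Proof.* At $q=0$ we have $\mathbb E|C_v|=1$. By the Erdős–Rényi theorem, there is a $\gamma>0$ such that $\mathbb E|C_v|\ge\gamma m$ at $q=2/m$ for all $m\ge2$. Continuity gives the required $q$.

Let $\tau(u,v)=\mathbb P(C_u=C_v)$. Each row of $\tau$ sums to $x$, so $\mathbb EX=mx$. If $u,u'\in C_v$, then some node $w$ has edge-disjoint live paths to $v$, $u$ and $u'$. By the BK inequality,
$$\mathbb E|C_v|^2\le\sum_{w,u,u'}\tau(v,w)\tau(w,u)\tau(w,u')=x^3.$$
This is the tree-graph inequality of Aizenman and Newman (1984).

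Next, $X^2$ counts the quadruples $(v_1,v_2,v_3,v_4)$ with $C_{v_1}=C_{v_2}$ and $C_{v_3}=C_{v_4}$. For each such quadruple, one of its three pairings is joined by edge-disjoint live paths. This is clear if the two components differ. Otherwise, take a spanning tree of the component and a pairing of minimum total length. If its two paths shared an edge, pairing the nodes on each side of that edge would be shorter.

The BK inequality now gives $\mathbb EX^2\le3(mx)^2$. Finally,
$$m\,\mathbb E|C_v|^2=\mathbb E\sum_K|K|^3\le\mathbb EX^{3/2}\le\sqrt{\mathbb EX\,\mathbb EX^2}\le\sqrt3\,(mx)^{3/2}.\qquad\square$$

**Lemma 6 (Adding hubs).** Let $k\le n/32$, and let $m$ be an integer with $2/p\le m\le n-k$. Suppose $x$ and $h$ satisfy:

- (a) $1\le x\le\gamma m$;
- (b) $h\min\{x^2,\sqrt{3mx}\}\le1$;
- (c) $100k/n\le h\le kp$;
- (d) $h^2nx\le k/2$.

Then some $p$-network on $n$ nodes has $\mathsf{OPT}_k-\mathsf{RAND}_k\ge nhx/12$.

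*Proof.* Take $\lfloor(n-k)/m\rfloor$ disjoint cliques from Lemma 5. Their total size $N$ is at least $(n-k)/2\ge n/3$. Add $k$ hubs, each joined to every clique node with probability $h/k\le p$. Leave all other nodes isolated. Note that (a) and (b) imply $h\le1$.

Let $C_v^0$ be the component of a clique node $v$ when the hubs are deleted. Given $C_v^0$, it has a live edge to some hub with probability at least $g_h(|C_v^0|)$. Seeding the hubs and using (b), we get
$$\mathsf{OPT}_k\ge N\,\mathbb Eg_h(|C_v^0|)\ge N\Big(hx-\frac{h^2}2\mathbb E|C_v^0|^2\Big)\ge\frac{Nhx}2.$$

In the full network, let $z$ be the expected component size of a clique node, and $y$ that of a hub. Split a live path from a clique node at its first edge to a hub, if it has one. Split a live path from a hub after its first edge. The BK inequality gives
$$z\le x+xhy,\qquad y\le1+(Nh/k)z.$$
By (d), $z\le x(1+h)+z/2$. Hence $z\le4x$ and $y\le1+4Nhx/k$. A union bound over the seeds yields
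$$\mathsf{RAND}_k\le\frac kn\sum_v\mathbb E|C_v|\le4kx+\frac{4k}nNhx.$$
Since $Nh\ge32k$ by (c), and $k\le n/32$, each of the two terms is at most $Nhx/8$. The gap is therefore at least $Nhx/4\ge nhx/12$. $\square$

We apply Lemma 6 twice, with $C_0$ sufficiently large.

*One large clique.* Take
$$m=n-k,\qquad h=\min\{kp,(k/(2n))^{2/3}\},\qquad x=h^{-1/2}.$$
Conditions (b) and (d) are immediate. Condition (c) holds when $pn\ge100$ and $n/k\ge4\cdot10^6$. Then $1\le x\le\sqrt n\le\gamma m$, which is (a). The gap is at least
$$\frac{n\sqrt h}{12}\ge\frac1{16}\min\{n\sqrt{kp},\,k^{1/3}n^{2/3}\}.$$
By (c) and $x\ge1$, it is also at least $100k/12$.

*Cliques of minimal size.* Take
$$m=\lceil\max\{2/p,\,n/(2k)\}\rceil,\qquad h=100k/n,\qquad x=\gamma/(mh^2).$$
Here $m\le n/2+1\le n-k$, and $mh\ge50$ gives $x\le\gamma m$. Condition (b) holds because $h\sqrt{3mx}=\sqrt{3\gamma}\le1$. Condition (c) holds because $pn\ge100$. Condition (d) holds because $h^2nx=\gamma n/m\le2\gamma k$.

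If $x\ge1$, Lemma 6 gives a gap of at least $nhx/12$. If $x<1$, then $nhx/12<100k/12$, so the previous example already has such a gap. Since $m\le\max\{4/p,n/k\}$,
$$\frac{nhx}{12}=\frac{\gamma n^2}{1200\,km}\ge\frac\gamma{4800}\min\{pn^2/k,\,n\}.$$
Together, the two examples prove the first formula of Theorem 3.

*The omniscient seeder.* It remains to find a network with $\mathsf{OMN}_k-\mathsf{RAND}_k=\Omega(\Lambda)$, where $\Lambda=k^{1/3}n^{2/3}$. Use Lemma 5 with $m=n$ and $x=(n/k)^{1/3}$. Then $\Lambda=n/x=kx^2$ and $\mathsf{RAND}_k\le kx=\Lambda/x$. Put $s=10^{-4}x^2$.

The function $M$ is concave, so $M'(t)\le(2/t)(M(t)-M(t/2))$. Theorem 1, applied with the probability bound $2/n$, gives $M'(1/s)\le13n\sqrt s+8s^2$. Since $x^3\le n$,
$$\mathbb E\sum_{|K|\le s}|K|^2\le e\,\mathbb E\sum_K|K|^2e^{-|K|/s}=e\,M'(1/s)\le nx/2.$$

Let $\Sigma$ be the total size of the $k$ largest components. If $\Sigma\le ks$, every other component has size at most $s$. Applying Cauchy–Schwarz to the $k$ largest components, we get
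$$X\le\sum_{|K|\le s}|K|^2+\Big(\Sigma\sum_K|K|^3\Big)^{1/2}+X\,\mathbf 1\{\Sigma>ks\}.$$
Take expectations, and use Cauchy–Schwarz, Markov's inequality and Lemma 5:
$$\frac{nx}2\le\sqrt{\mathsf{OMN}_k\,nx^3}+\sqrt3\,nx\sqrt{\frac{\mathsf{OMN}_k}{ks}}=nx\,(1+100\sqrt3)\sqrt{\frac{\mathsf{OMN}_k}\Lambda}.$$
Thus $\mathsf{OMN}_k\ge\Lambda/350^2$. Since $x\ge C_0^{1/3}$, this is at least twice $\mathsf{RAND}_k$ when $C_0$ is large. $\square$

### A.7. Proof of Theorem 4: Networks with subcritical groups

Groups of size two show that $p_{uv}\le1-\delta$. Fix $0<h\le1$. From $e^y\ge ey$, we have
$$B\ge\max\{2d+e^{d/\delta},\ 4d,\ 1+4\sqrt{2/\delta}\}.$$

*Step 1: contacts along walks.* Let $T_j=\sum_{u,w}(P^j)_{uw}Q(u,w)$. We claim that $T_j\le B^{j-1}T_1$.

Fix $u\ne v$. For $w\ne v$, let $\mathcal E_w$ be the event that $u$ and $w$ lie in distinct marked components of $\mathcal G-v$. Suppose $\mathcal Q(u,w)$ occurs. If $C_v$ is marked, then $\mathcal Q(u,v)$ or $\mathcal Q(v,w)$ occurs. If $C_v$ is unmarked, then $\mathcal E_w$ occurs. So
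$$Q(u,w)\le Q(u,v)+Q(v,w)+\mathbb P(\mathcal E_w).$$

Consider the events "$\mathcal E_w$ occurs and $vw$ is the only live edge at $v$." They are disjoint for different $w$, and each implies $\mathcal Q(u,v)$. Since $1-y\ge e^{-y/\delta}$ on $[0,1-\delta]$, the event indexed by $w$ has probability at least $e^{-d/\delta}p_{vw}\mathbb P(\mathcal E_w)$. Hence $\sum_wp_{vw}\mathbb P(\mathcal E_w)\le e^{d/\delta}Q(u,v)$, and
$$\sum_wp_{vw}Q(u,w)\le(d+e^{d/\delta})\,Q(u,v)+\sum_wp_{vw}Q(v,w).$$
This also holds, trivially, for $u=v$. Multiplying by $(P^j)_{uv}$ and summing over $u$ and $v$ gives
$$T_{j+1}\le(d+e^{d/\delta})T_j+d^jT_1.$$
The claim follows by induction.

*Step 2: walks that return to a set.* We claim that every nonempty $K\subseteq\mathcal V$ satisfies
$$\mathbf 1_K^\top P^j\mathbf 1_K\le(1-\delta)^j|K|+B^j|K|^2/s.$$
Let $f_i=P^i\mathbf 1_K$, so that $\|f_i\|_1\le d^i|K|$. Let $U$ be the set of nodes $w$ with $f_i(w)>(j+1)d^i|K|/s$ for some $0\le i\le j$. Markov's inequality gives $|U|\le s$.

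The left side of the claim is the total weight of the $j$-step walks from $K$ to $K$. Walks that stay in $U$ contribute at most $(1-\delta)^j|K|$, by the hypothesis on $\rho$. Walks whose $i$th node lies outside $U$ contribute
$$\sum_{w\notin U}f_i(w)f_{j-i}(w)\le(j+1)d^j|K|^2/s.$$
Sum over $0\le i\le j$, and use $(j+1)^2d^j\le(4d)^j\le B^j$.

*Step 3: conclusion.* Iterating (3) gives $\phi_u\le hjd^{j-1}+(P^j\phi)_u$, and $jd^{j-1}\le B^{j-1}$. Multiply by $\phi_u$, sum over $u$, and apply (4), the two steps above and Lemma 2:
$$\frac{M^2}n\le B^{j-1}hM+T_j+\mathbb E\sum_Kg_h(|K|)\,\mathbf 1_K^\top P^j\mathbf 1_K\le\big(B^j\sqrt h+(1-\delta)^j\big)M+\frac{B^j}sY(h).$$
The hypotheses of the theorem pass to induced subnetworks, so Lemma 4 applies. As in (5),
$$\mathsf{OMN}_k-\mathsf{RAND}_r\le\frac k{eh}+nB^j\sqrt h+n(1-\delta)^j+\frac{B^jn^2}{rs}.$$
Take $h=(k/n)^{2/3}$. For the final assertion, let $n\to\infty$ and then $j\to\infty$. $\square$

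## Appendix B. Extensions to other influence models

### B.1. Directed influence graphs

Theorem 2 fails without symmetry. Let $p=n^{-2/3}$ and $k=\lceil n^{1/2}\rceil$, so that $pn\ll k\ll n$. Take disjoint sets $A_1$ and $A_2$, of sizes $k$ and $\lceil n^{9/10}\rceil$. Include all arcs from $A_1$ to $A_2$, and all arcs from $A_2$ to the remaining nodes.

Fix a remaining node $v$. If $A_1$ is seeded, each node of $A_2$ independently passes the contagion to $v$ with probability $(1+o(1))p^2k$. Since $p^2k|A_2|\to\infty$, node $v$ adopts with probability $1-o(1)$.

However, the expected number of nodes with a live path to $v$ is at most $1+p|A_2|+p^2k|A_2|=O(n^{7/30})$. A random set of $k$ seeds includes one of them with probability $o(1)$. Hence $\mathsf{OPT}_k-\mathsf{RAND}_k=(1-o(1))n$.

### B.2. Networks with a few strong ties

Suppose the pairs with $p_{uv}>p$ have total probability $\sigma$. Then (1) holds with $k+\sigma$ in place of $k$ on the right side.

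To see this, delete these pairs, and let $L$ be the number of them that were live. Then $L$ is independent of the remaining pairs, and $\mathbb EL=\sigma$. The deletion splits any $k$ components into at most $k+L$ components, and it does not increase $\mathsf{RAND}_r$. For $p\le1/2$, the proof of (5) therefore goes through with $(k+\sigma)/(eh)$ as its first term. For $p>1/2$, the bound is trivial as before.
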